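# The Limits of Gaussian Surrogates for LLM Information Flow: A Sharp Simulation Exponent for Softmax Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Information Flow (GIF) analyzes an LLM by replacing its sampled token with a Gaussian channel. The replacement is justified to first order, for mutual information under a Gaussian prior. We ask whether a Gaussian surrogate can be sound against every attacker, in the sense that the token can be simulated from it.

Consider a softmax head whose output embeddings have diameter $R$, and observe its input under isotropic Gaussian noise of standard deviation $\sigma$. We prove that the least simulation error, in total variation and in the worst case over inputs and biases, is

$$\exp\left(-\frac{2\pi^2+o(1)}{\sigma^2R^2}\right)\qquad\text{as }\sigma R\to0.$$

The $o(1)$ is uniform in the vocabulary size, the dimension and the embeddings. The lower bound holds at every noise level and is witnessed by a one-bit secret. We also give an example with $V$ equally likely tokens in which GIF's own surrogate needs about $V/(2\log V)$ times more precision, even for infinitesimal perturbations. The simulation results apply to an LLM's final hidden state, and to input spans on which the logits are affine.

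## 1 Introduction

An LLM agent that reads private data may reveal it through any token it emits. A security analysis must bound what an observer can learn, usually without knowing which secret the observer wants or what they already believe.

Storek et al. (2026) approach this problem with Geometric Information Flow (GIF). They build a Gaussian surrogate from the model's Fisher geometry. For a Gaussian perturbation of variance $\tau$, they prove that the true mutual information exceeds the surrogate's by at most $o(\tau)$. This covers one leakage measure and one family of priors, in a limit.

Quantitative information flow has a stronger standard, called *refinement*: the real output should be obtainable by post-processing the surrogate's output. Every attack on the real system is then an attack on the surrogate. How close can a Gaussian surrogate come to this standard?

We answer this question for softmax heads. Exact refinement fails at every positive noise level, already for two tokens. Approximate refinement holds with exponentially small error, and two tokens determine the optimal exponent. Adding any number of tokens, in any dimension, leaves that exponent intact as long as the diameter does not grow. This is so even when the vocabulary is large enough that the noise badly corrupts some logits on almost every draw.

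Our contributions are: (1) a lower bound on simulation error at every noise level, for the worst-case bias; (2) a dimension-free simulator that matches its exponent as the noise vanishes, and a simpler simulator with explicit constants; and (3) the exact inflation that GIF's surrogate needs locally around the uniform distribution.

## 2 Soundness Against Every Attacker

This section defines the simulation error and states the lower bound. Proofs are in Appendix B.

### 2.1 Setup and Head Geometry

A *head* is a matrix $W$ with rows $w_1,\dots,w_V\in\mathbb R^d$, together with a bias $b\in\mathbb R^V$. On input $h\in\mathbb R^d$, the real channel and the surrogate output

$$Y\sim p(h):=\operatorname{softmax}(Wh+b),\qquad G=h+\sigma N.$$

Throughout, $N,N',\dots$ are independent standard Gaussian vectors. Define

$$R:=\max_{y,y'}\|w_y-w_{y'}\|>0,\qquad \nu:=\sigma R.$$

Thus $\nu$ is the largest standard deviation that the noise induces on a difference of two logits. The setup has two uses.

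**Hidden states.** The input $h$ may be the final hidden state of an arbitrary nonlinear LLM.

**Input spans.** Suppose the logits are affine in a span perturbation $u$, with gradients $a_y$, as in GIF's linearization. Consider a surrogate $\Sigma^{1/2}u+N$ such that the range of $\Sigma\succeq0$ contains every $a_y-a_{y'}$. Taking $h=\Sigma^{1/2}u$ in that range gives our setup with $\sigma=1$ and

$$\nu^2=\max_{y,y'}\,(a_y-a_{y'})^\top\Sigma^{+}(a_y-a_{y'}).$$

GIF's channel is equivalent to the choice $\Sigma=M$, its Fisher pullback.

### 2.2 From Information Flow to Simulation

**Definition 2.1** (Simulation error). Let $K$ range over randomized maps from $\mathbb R^d$ to tokens. The map may depend on $W,b,\sigma$, but not on $h$. Set

$$\boxed{\delta(W,\sigma):=\sup_b\ \inf_K\ \sup_h\ \mathrm{TV}\big(\operatorname{Law}K(h+\sigma N),\,p(h)\big).}$$

For a fixed bias, this is Le Cam's deficiency. The supremum over $b$ is redundant when $V=2$ or $W=I$, since a change of bias is then a translation of $h$.

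Let a secret be jointly distributed with $h$, and let an attacker receive a gain in $[0,1]$ that depends on the secret and on an action. An attacker who sees $G$ can apply $K$ and then run any attack designed for $Y$. Hence

$$\text{best expected gain from }Y\ \le\ \text{best expected gain from }G+\delta(W,\sigma).\tag{1}$$

This holds for all priors, including discrete ones, and at all perturbation scales.

### 2.3 A Lower Bound at Every Noise Level

**Theorem 2.2** (No exact soundness). *For every $W$ with $R>0$ and every $\sigma>0$,*

$$\delta(W,\sigma)\ge\tfrac1{20}\,e^{-2\pi^2/\nu^2}.$$

*For a suitable bias, this gap in Eq. 1 occurs for guessing one bit under a Gaussian prior on $h$.*

The secret is encoded in an oscillation of frequency $\omega$ along one logit difference. Gaussian noise damps that oscillation roughly by $e^{-\nu^2\omega^2/2}$, whereas softmax sampling damps it only by $e^{-\pi\omega}$. The token becomes more informative near $\omega=2\pi/\nu^2$.

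## 3 Dimension-Free Simulation

We first give an explicit bound.

**Theorem 3.1** (Explicit simulation). *For every $V,d,W$, if $\nu^2\le1/2$, then $\delta(W,\sigma)\le e^{-1/(2\nu^2)}$.*

The simulator samples from $\sum_{j<k}(-\sigma^2\Delta/2)^jp(G)/j!$, where $\Delta$ is the Laplacian and $k=\lfloor1/(2\nu^2)\rfloor$. We show that this truncated backward heat series is a probability vector.

Its exponent is a factor $4\pi^2$ short of the lower bound. Our main result closes that gap.

**Theorem 3.2** (Sharp uniform exponent). *For every $\varepsilon>0$ there is $\nu_0>0$, depending only on $\varepsilon$, such that for all $V,d,W$ and all $\sigma>0$ with $\nu\le\nu_0$,*

$$\delta(W,\sigma)\le e^{-(2\pi^2-\varepsilon)/\nu^2}.$$

The construction has three stages.

1. A small share of the precision gives a pilot token distribution. Its second-moment matrix has only a bounded number of large eigenvalues.
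2. In the remaining directions, the softmax normalizer barely moves. We expand its reciprocal in a geometric series and undo the noise term by term.
3. In the leading directions, softmax is holomorphic for imaginary parts of norm below $\pi/R$. Polynomial approximation lets us undo the noise almost up to the frequency used in the lower bound.

The estimates are relative to each token's own weight. This makes the resulting probabilities positive and avoids a union bound over the vocabulary. The threshold $\nu_0$ is not explicit, and we make no claim about running time.

## 4 Consequences

### 4.1 How much Gaussian noise does decoding hide?

**Corollary 4.1.** *Let an LLM generate $n$ tokens by full softmax sampling from a head of diameter $R$. Let $0<\epsilon\le1/e$, and suppose*

$$\sigma R\le\frac1{\sqrt{2\log(n/\epsilon)}}.$$

*There is a decoder that sees each final hidden state only through fresh noise $\sigma N$ and, for every prompt, produces a transcript within total variation $\epsilon$ of the original. As $n/\epsilon\to\infty$, one may instead take $\sigma R=(\sqrt2\,\pi-o(1))/\sqrt{\log(n/\epsilon)}$.*

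*Proof.* Couple the two generations. While their prefixes agree, Theorem 3.1 or 3.2 bounds the probability that the next tokens differ by $\epsilon/n$. ∎

For one token, with worst-case bias and input, Theorem 2.2 shows that $\sqrt2\,\pi$ is optimal. For independent noise on raw logits, $W=I$, so the optimal error is $\exp(-(\pi^2+o(1))/\sigma^2)$ uniformly in $V\ge2$.

### 4.2 Can GIF's own surrogate simulate infinitesimal perturbations?

Take $Y\sim\operatorname{softmax}(u)$ with $u\in\mathbb R^V$ near zero. This model satisfies GIF's regularity assumption with zero remainder. Its Fisher pullback is $M=P/V$, where $P=I-\mathbf1\mathbf1^\top/V$. Inflate GIF's surrogate to $G_\lambda=(\lambda M)^{1/2}u+N$, and put

$$m_V:=\mathbb E\max_{y\le V}N_y,\qquad \lambda_V:=\frac{(V-1)^2}{Vm_V^2}\sim\frac V{2\log V}.$$

**Proposition 4.2** (Exact local inflation). *Fix $V\ge2$ and $\lambda>0$. As $r\to0$, the least error in simulating $Y$ from $G_\lambda$, uniformly over $\|u\|\le r$, is $O(r^2)$ if $\lambda\ge\lambda_V$ and $\Omega(r)$ otherwise.*

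*For $u=re_S$ with $S$ uniform, the ratio of the advantages in guessing $S$ from $Y$ and from $G_\lambda$ tends to $\sqrt{\lambda_V/\lambda}$.*

Here advantage means success probability minus $1/V$. Ignoring the surrogate already gives error $O(r)$, so below $\lambda_V$ it does not improve the order of the error. At $\lambda=1$, GIF's surrogate understates a guessing advantage by a factor asymptotic to $\sqrt{V/(2\log V)}$. This is consistent with GIF's theorem, which concerns mutual information.

### 4.3 Can the surrogate be placed before a nonlinear network?

A Lipschitz assumption alone does not allow dimension-free noise. Take two tokens with logit difference $\sqrt{1+\|u\|^2}$. Compare $u=0$ with $u$ uniform on $\{e_1,\dots,e_d\}$. The token laws differ by more than $0.07$ in total variation. The laws of $u+\sigma N$ have $\chi^2$-divergence $(e^{1/\sigma^2}-1)/d$, which tends to zero. For any fixed $\sigma$ and large $d$, every simulator therefore has error at least $0.03$ on some input.

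## 5 Related Work

**Quantitative information flow.** Comparison by post-processing is due to Blackwell (1953), and its approximate form to Le Cam (1964). Alvim et al. (2012) and McIver et al. (2014) connect it to leakage under arbitrary gain functions. The bounds of Storek et al. (2026), Kolchinsky & Tracey (2017) and Aishwarya & Li (2024) concern entropy or mutual information. They do not supply a simulator for softmax.

**Logistic and Gaussian noise.** The closest work treats two tokens. Seita et al. (2017) numerically approximate logistic noise by Gaussian noise plus a correction, and Heikkilä et al. (2019) use such a decomposition for privacy. Chen et al. (2026) give the sharp Gaussian differential privacy guarantee for bounded-range mechanisms. That guarantee compares two inputs at a time. Theorem 2.2 shows that no single exact post-processing serves all inputs. We know of no earlier determination of the optimal simulation exponent, even for $V=2$, or of an exponential bound uniform over heads.

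**Deconvolution.** Lou et al. (2025) construct approximate reductions from a Gaussian source using signed kernels, and Theorem 3.1 follows that general strategy. Oscillating witnesses are standard in deconvolution lower bounds (Fan, 1991). Theorem 3.2 borrows imaginary noise from Stefanski (1989), unbiased estimation of polynomial approximants from Lepski et al. (1999) and Cai & Low (2011), and the low-rank decomposition idea of Frieze & Kannan (1999). What we add is a way to keep both positivity and the sharp exponent uniformly in the dimension.

## 6 Conclusion

For a softmax head, a Gaussian surrogate can be made sound against every attacker up to an additive error. In the worst case over inputs and biases, error $\delta\to0$ costs precision

$$\sigma^{-2}=(1+o(1))\,\frac{R^2\log(1/\delta)}{2\pi^2},$$

whatever the vocabulary size and dimension. No finite precision removes the error.

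## References

- G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664, 2024.
- M. Alvim, K. Chatzikokolakis, C. Palamidessi and G. Smith. Measuring information leakage using generalized gain functions. *CSF*, 2012.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- Y.-W. Chen, A. Pandey and J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.
- J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
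- M. Heikkilä, J. Jälkö, O. Dikmen and A. Honkela. Differentially private Markov chain Monte Carlo. *NeurIPS*, 2019.
- A. Kolchinsky and B. Tracey. Estimating mixture entropy with pairwise distances. *Entropy*, 2017.
- L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- N. Levenberg. Approximation in $\mathbb C^N$. *Surv. Approx. Theory*, 2006.
- M. Lou, G. Bresler and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. Preprint, 2025.
- A. McIver, C. Morgan, G. Smith, B. Espinoza and L. Meinicke. Abstract channels and their robust information-leakage ordering. *POST*, 2014.
- D. Seita, X. Pan, H. Chen and J. Canny. An efficient minibatch acceptance test for Metropolis–Hastings. *UAI*, 2017.
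- J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. AMS*, 1962.
- L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
- A. Storek, N. Holzer, Z. Zhang and S. Jana. GIF: Locally sound geometric information flow control for LLMs. arXiv:2606.23277, 2026.

## A Preliminaries

Inner products extend bilinearly to complex vectors.

### A.1 Gaussian Facts

The first two facts are Gaussian concentration and isoperimetry (Boucheron et al., 2013).

**(G1)** If $\phi$ is $\mu$-Lipschitz and $t\ge0$, then $\mathbb Ee^{t\phi(N)}\le e^{t\mathbb E\phi(N)+t^2\mu^2/2}$. If also $\phi\ge0$, then
$$\|\phi(N)\|_{L^k}\le\mathbb E\phi(N)+\mu\sqrt k.$$
The latter follows from $u_+^k\le(k/(et))^ke^{tu}$ with $t=\sqrt k/\mu$.

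**(G2)** If $\mathcal S$ is closed and $\Pr(tN\in\mathcal S)\ge1/2$, then $\Pr(\operatorname{dist}(tN,\mathcal S)>\ell)\le e^{-\ell^2/(2t^2)}$.

**(G3)** If $f$ is a polynomial or a finite linear combination of exponentials of linear forms, then $\mathbb Ef(x+sN+isN')=f(x)$. This follows from the circular symmetry of $N+iN'$.

### A.2 Polynomial Approximation

Let $\mathbb B_A\subset\mathbb R^D$ be the closed ball of radius $A$. A norm subscripted by a set is the supremum norm on that set.

**(P1)** Bernstein's inequality states that a univariate polynomial of degree at most $n$, bounded by $1$ on $[-1,1]$, has modulus at most $|t+\sqrt{t^2-1}|^n$ at $t\in\mathbb C$, using the branch of modulus at least one. For real or purely imaginary $t$, this is at most $e^{n|t|}$.

**(P2)** Let $g(z)$ be the supremum of $\log|Q(z)|/\deg Q$ over nonconstant polynomials with $\|Q\|_{\mathbb B_A}\le1$. This extremal function is continuous. If $F$ is holomorphic on $\{g<t_0\}$, then
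$$\limsup_{n\to\infty}\Big(\inf_{\deg Q\le n}\|F-Q\|_{\mathbb B_A}\Big)^{1/n}\le e^{-t_0}.$$
This is the Bernstein–Walsh–Siciak theorem for the real ball (Siciak, 1962; Levenberg, 2006).

**(P3)** The $L^2(\mathbb B_A)$ projection $\Pi_n$ onto polynomials of degree at most $n$ has norm $O_D((n+1)^D)$ on $C(\mathbb B_A)$. Indeed, the Markov inequality $\|\nabla Q\|_{\mathbb B_A}\le n^2\|Q\|_{\mathbb B_A}/A$ keeps a real polynomial above half its maximum modulus on a fraction $\Omega_D(n^{-2D})$ of the ball.

## B Full Proofs

### B.1 The Lower Bound

*Proof of Theorem 2.2.* Relabel so that $\|w_1-w_2\|=R$. Let $X\sim\mathcal N(0,\tau)$ have density $\varphi$, and put $h=X(w_1-w_2)/R^2$. The information about $X$ in $G$ is contained in $\langle w_1-w_2,G\rangle$, which is $X$ plus independent $\mathcal N(0,\nu^2)$ noise.

Set $b_1=b_2=0$ and send the other biases to $-\infty$. In the limit, code the two tokens by $Y=\pm1$, so that $\mathbb E[Y\mid X]=\tanh(X/2)$. We prove a strict inequality in this limit. By dominated convergence, it also holds for some finite bias.

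Let $v=(\tau^{-1}+\nu^{-2})^{-1}$ and $\omega=2\pi/v$. Draw $S\in\{\pm1\}$ with $\mathbb E[S\mid X]=\sin(\omega X)$, independently of $(Y,G)$ given $X$.

**Step 1: Bound the surrogate attack.** Given $G$, the variable $X$ is Gaussian with variance $v$. Thus $|\mathbb E[S\mid G]|\le e^{-\omega^2v/2}=e^{-\pi\omega}$. Every guess from $G$ succeeds with probability at most $\frac12+\frac12e^{-\pi\omega}$.

**Step 2: Evaluate the real attack.** Guessing $S=Y$ succeeds with probability $\frac12+\frac12\operatorname{Im}I$, where
$$I=\int_{\mathbb R}e^{i\omega x}\varphi(x)\tanh(x/2)\,dx.$$
Move the contour to $\operatorname{Im}x=2\pi$. It crosses one pole, at $i\pi$, where $\tanh(x/2)$ has residue $2$. That pole contributes
$$2i\sqrt{2\pi/\tau}\;e^{\pi^2/(2\tau)}e^{-\pi\omega}.$$
On the new line, $|\tanh(x/2)|\le1$. The remaining integral therefore has modulus at most $e^{2\pi^2/\tau-2\pi\omega}\le e^{-\pi\omega}$.

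**Step 3: Compare.** The success probabilities differ by at least
$$\big(\sqrt{2\pi/\tau}\;e^{\pi^2/(2\tau)}-1\big)\,e^{-2\pi^2/\tau}\,e^{-2\pi^2/\nu^2}.$$
At $\tau=2\pi$, the prefactor is $(e^{\pi/4}-1)e^{-\pi}>1/20$. Apply Eq. 1. ∎

The prefactor is positive for every $\tau\le2\pi$. Shrinking the prior to any fixed positive variance thus leaves the exponent of this lower bound unchanged.

### B.2 The Explicit Simulator

**Lemma B.1** (Iterated Laplacians). *For $j\ge1$, $|\Delta^jp_y|\le((2j-1)!!)^2R^{2j}p_y$.*

*Proof.* Let $Q=\prod_{l=1}^mp_{y_l}$ and $\bar w=\sum_yp_yw_y$. Then $\nabla\log Q=\sum_l(w_{y_l}-\bar w)$ and $\Delta\log Q=-m\operatorname{tr}\operatorname{Cov}_p(w)$. Introducing two more token indices gives
$$\Delta Q=Q\sum_{y',y''}p_{y'}p_{y''}\left[\Big\|\sum_l\Big(w_{y_l}-\frac{w_{y'}+w_{y''}}2\Big)\Big\|^2-\Big(\frac{m^2}4+\frac m2\Big)\|w_{y'}-w_{y''}\|^2\right].$$
The bracket is independent of $h$ and is a difference of two numbers in $[0,m^2R^2]$. Iterate with $m=1,3,\dots,2j-1$, take absolute values, and sum out the added indices. ∎

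*Proof of Theorem 3.1.* Let $k=\lfloor1/(2\nu^2)\rfloor\ge1$ and $K^{(t)}=\sum_{j<k}(-t\Delta/2)^jp/j!$. For $1\le j\le k$, define
$$t_j:=\frac{((2j-1)!!)^2}{2^jj!}\nu^{2j}\le\frac12\,\frac{(2j-1)!!}{(2k)^j}\le\frac1{4k}.$$
Lemma B.1 gives $K^{(\sigma^2)}_y\ge\frac34p_y$. The coordinates sum to one because $\Delta\sum_yp_y=0$. Hence $K^{(\sigma^2)}$ defines a simulator.

By the heat equation and telescoping,
$$\frac d{dt}\,\mathbb EK^{(t)}(h+\sqrt tN)=\frac{(-t)^{k-1}}{(k-1)!}\,\mathbb E\big[(\Delta/2)^kp(h+\sqrt tN)\big].$$
Integrating over $[0,\sigma^2]$ bounds the $\ell_1$ error by $t_k$. Stirling's formula gives $(2k-1)!!\le\sqrt2(2k/e)^k$. The total variation error is therefore at most $\frac{\sqrt2}4e^{-k}\le e^{-1/(2\nu^2)}$. ∎

### B.3 Deconvolution in Bounded Dimension

In the next lemma it is essential that $a$ and $A$ do not depend on $D$.

**Lemma B.2.** *Fix $0<\beta<2\pi^2$ and $r_0>0$, and put $r=r_0+210$. There are $a\in(0,\pi)$ and $A>r$ with the following property. For each dimension $D$, let*
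$$\mathcal U=\{z\in\mathbb C^D:\|\operatorname{Re}z\|<2A,\ \|\operatorname{Im}z\|<a\}.$$
*There are linear maps $T_s$ from bounded holomorphic functions on $\mathcal U$ to polynomials. They fix constants and preserve being real-valued at real points. Uniformly over $\|F\|_{\mathcal U}\le1$:*

*(a) $\|T_sF-F\|_{\mathbb B_r}\to0$ as $s\to0$;*

*(b) for all sufficiently small $s$ and all $x\in\mathbb B_{r_0}$,*
$$\big|\mathbb E\big[T_sF(x+sN)\,\mathbf1\{\|x+sN\|\le r\}\big]-F(x)\big|\le e^{-\beta/s^2}.$$

*Proof.* The case $D=0$ is trivial. Choose $0<\alpha<a<\pi$ and $\gamma$ with $\beta/\alpha<\gamma<2\alpha$. Choose $A$ so large that $L:=A-r$ and $t_0:=\operatorname{arsinh}(a/A)$ satisfy $Lt_0>\alpha$. Write $\omega_n=n/L$. Constants $C$ may depend on these choices and on $D$, but not on $F,n,s$.

**Step 1: Approximate.** For a real unit vector $e$, the Chebyshev polynomials in $\langle e,z\rangle/A$ are bounded by one on $\mathbb B_A$. Hence $g(z)<t_0$ puts $\langle e,z\rangle/A$ inside the ellipse with semi-axes $\cosh t_0<2$ and $\sinh t_0=a/A$. It follows that $\{g<t_0\}\subset\mathcal U$.

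By (P2) and (P3), $e^{\alpha\omega_n}\|F-\Pi_nF\|_{\mathbb B_A}$ is bounded in $n$ for each $F$. The uniform boundedness principle gives
$$\|F-\Pi_nF\|_{\mathbb B_A}\le Ce^{-\alpha\omega_n}.\tag{2}$$
The differences $Q_n=\Pi_nF-\Pi_{n-1}F$ obey the same bound with another $C$. Define
$$m=\lfloor L\gamma/s^2\rfloor,\qquad T_sF(x)=\mathbb E\,\Pi_mF(x+isN').$$
This map is linear and fixes constants. It preserves real values by the symmetry $N'\mapsto-N'$.

**Step 2: Bound polynomial growth.** Let $\deg Q\le n$, let $x\in\mathbb B_r$, and let $v,v'$ be real. The ball of radius $L$ about $x$ lies in $\mathbb B_A$. Applying (P1) on lines through $x$ gives
$$|Q(x+v)|,\ |Q(x+iv)|\le\|Q\|_{\mathbb B_A}e^{\omega_n\|v\|}.\tag{3}$$

On the real ball of radius $L/2$ about $x+v$, we have $|Q|\le\|Q\|_{\mathbb B_A}e^{2\omega_n\|v\|}$. If $\|v\|\le L/2$, this holds because the ball lies in $\mathbb B_A$. Otherwise its points are within $2\|v\|$ of $x$, and Eq. 3 applies. Using (P1) on this smaller ball gives
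$$|Q(x+v+iv')|\le\|Q\|_{\mathbb B_A}e^{2\omega_n(\|v\|+\|v'\|)}.\tag{4}$$

**Step 3: Prove (a).** For $x\in\mathbb B_r$,
$$T_sF(x)-\Pi_mF(x)=\sum_{n=1}^m\mathbb E[Q_n(x+isN')-Q_n(x)].$$
By Eq. 3, (G1) and $\omega_ns^2\le\gamma$, the $n$th term has modulus at most
$$Ce^{-\alpha\omega_n+\omega_ns\sqrt D+\omega_n^2s^2/2}\le Ce^{-(\alpha-\gamma/2-s\sqrt D)\omega_n}.$$
Since $\gamma<2\alpha$, one summable sequence dominates these bounds for all small $s$. For fixed $n$, the term tends to zero uniformly in $F$ and $x$, because $Q_n$ ranges over a bounded set of polynomials of fixed degree. Dominated convergence and Eq. 2 prove (a).

**Step 4: Prove (b).** By (G3), $\mathbb ET_sF(x+sN)=\Pi_mF(x)$. This is within $Ce^{-\alpha\gamma/s^2}$ of $F(x)$.

The indicator of $\|x+sN\|>r$ is at most $e^{\|N\|/s-210/s^2}$. Also $2\omega_ms<13/s$. By Eq. 4 and (G1), that event contributes at most
$$Ce^{-210/s^2}\,\mathbb Ee^{14\|N\|/s}\,\mathbb Ee^{13\|N'\|/s}\le Ce^{27\sqrt D/s-27/s^2}.$$
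Both errors are $o(e^{-\beta/s^2})$, since $\alpha\gamma>\beta$ and $\beta<20$. ∎

### B.4 Assembly of the Sharp Simulator

*Proof of Theorem 3.2.* Rescale so that $R=1$, and subtract $w_1$ from every row. Then $\|w_y\|\le1$ and $\|w_y-w_{y'}\|\le1$.

Fix $0<\beta<2\pi^2$ and $c\ge1$. Apply Lemma B.2 with $r_0=7c+1$ to obtain $a,r,A$. Then set
$$B=\frac{e^{4A}}{\cos(a/2)},\qquad\eta=\frac{e^{-20}}{4B},\qquad\ell=7c+11,\qquad\mu=\frac{\eta e^{-\ell}}{2\ell}.$$
Put $s^2=\sigma^2(1+c^{-2})$ and $k=\lceil s^{-2}\rceil$. Every $o(1)$ and every smallness condition on $s$ below depends only on $\beta$ and $c$. In particular, assume $s\le\eta$, so that $ks^2\le2$.

**Step 1: Split the observation and the space.** The simulator draws $N''$ and forms
$$G_0=G+c\sigma N'',\qquad G_1=G-\sigma N''/c.$$
These are independent Gaussians with mean $h$ and covariances $c^2s^2I$ and $s^2I$. Define
$$\hat p=p(G_0),\qquad\Gamma=\sum_y\hat p_yw_yw_y^\top,\qquad\|f\|_{\hat p}^2=\sum_y\hat p_y|f_y|^2.$$
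Let $\mathcal H$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\mu^2$. Since $\operatorname{tr}\Gamma\le1$, its dimension $D$ is at most $\mu^{-2}$. We therefore use Lemma B.2 in only finitely many dimensions. For $v\in\mathcal H^\perp$,
$$\|\langle w,v\rangle\|_{\hat p}\le\mu\|v\|.\tag{5}$$

Decompose along $\mathcal H\oplus\mathcal H^\perp$:
$$h-G_0=x+\xi,\qquad G_1-G_0=x'+\xi'.$$
The simulator knows $x'$ and $\xi'$. Given $G_0$, they are independent Gaussian observations of $x$ and $\xi$ with noise level $s$. Write $\psi(\zeta)=\|e^{\langle w,\zeta\rangle}-1\|_{\hat p}$.

**Step 2: Control the pilot.** Consider the closed set
$$\mathcal S=\Big\{\zeta:\sum_yp_y(h)\,e^{|\langle w_y,\zeta\rangle|}\big(e^{|\langle w_y,\zeta\rangle|}-1\big)^2\le s\Big\},$$
which does not depend on $G_0$. At $\zeta=csN$, the sum has expectation $O(c^2s^2)$. Thus $\Pr(csN\in\mathcal S)\ge1/2$ for small $s$. By (G2), except with probability $e^{-24/s^2}$,
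$$h-G_0=v_0+\zeta,\qquad\|v_0\|\le7c,\quad\zeta\in\mathcal S.$$
Fix such a $G_0$ from now on.

Jensen's inequality gives $\sum_yp_y(h)e^{-\langle w_y,h-G_0\rangle}\ge e^{-7c-\sqrt s}$. Consequently $\hat p_y\le e^{14c+1}p_y(h)e^{|\langle w_y,\zeta\rangle|}$, and
$$\|e^{|\langle w,\zeta\rangle|}-1\|_{\hat p}\le\kappa:=e^{7c+1}\sqrt s.$$
The projection $\zeta_{\mathcal H}$ satisfies $\mu\|\zeta_{\mathcal H}\|\le(\zeta^\top\Gamma\zeta)^{1/2}\le\kappa$. Hence $\|x\|\le r_0$ for small $s$.

Let $v$ be the projection of $v_0$ onto $\mathcal H^\perp$, and put $\xi_0=\zeta-\zeta_{\mathcal H}$. Then
$$\xi=v+\xi_0,\qquad\|v\|\le7c,\qquad\psi(\xi_0)\le e^{\kappa/\mu}(1+\kappa)-1=o(1).$$

**Step 3: Control the remaining directions.** For $v'\in\mathcal H^\perp$ with $\|v'\|\le\ell$, Eq. 5 gives
$$\psi(v'+\xi_1)\le e^\ell\psi(\xi_1)+e^\ell\mu\ell=e^\ell\psi(\xi_1)+\eta/2.\tag{6}$$
In particular, $\psi(\xi)\le\eta$ for small $s$.

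For $N$ standard in $\mathcal H^\perp$, the triangle inequality gives
$$\mathbb E\psi(\xi_0+sN)\le\psi(\xi_0)+(1+\psi(\xi_0))\,O(s)=o(1).$$
By Markov's inequality, $\psi(\xi_0+sN)\le\eta e^{-\ell}/2$ with probability at least $1/2$. Apply (G2) in $\mathcal H^\perp$ at distance $11$, and then Eq. 6. This yields
$$\Pr(\psi(\xi')>\eta)\le e^{-60/s^2}.\tag{7}$$

**Step 4: Expand the normalizer.** Regard $\mathcal U$ as a subset of the complexification of $\mathcal H$. For $z\in\mathcal U$, let
$$q_y(z)=\frac{\hat p_ye^{\langle w_y,z\rangle}}{\sum_j\hat p_je^{\langle w_j,z\rangle}}.$$
The phases in the denominator lie in an interval of length at most $a<\pi$. Its modulus is therefore at least $e^{-2A}\cos(a/2)$. Thus $q_y$ is holomorphic, $|q_y|\le B\hat p_y$ on $\mathcal U$, and $q_y\ge\hat p_y/B$ at real points of $\mathcal U$.

For $\zeta$ in the complexification of $\mathcal H^\perp$, define
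$$\rho(z,\zeta)=\sum_yq_y(z)\big(e^{\langle w_y,\zeta\rangle}-1\big),\qquad f_y(z,\zeta)=q_y(z)e^{\langle w_y,\zeta\rangle}\sum_{j=0}^{k-1}(-\rho(z,\zeta))^j.$$
Summing the geometric series gives
$$\sum_yf_y=1-(-\rho)^k,\qquad f_y(x,\xi)=p_y(h)\big(1-(-\rho(x,\xi))^k\big).\tag{8}$$
Moreover, $|\rho(x,\xi)|\le B\psi(\xi)\le e^{-20}$.

With $N'$ standard in $\mathcal H^\perp$, put
$$F_y(z)=\mathbb E_{N'}f_y(z,\xi'+isN').$$
This function is holomorphic in $z$, real at real points, and known to the simulator. By (G3),
$$\mathbb E_{\xi'}F_y(x)=f_y(x,\xi).\tag{9}$$

**Step 5: Establish positivity.** Suppose $\psi(\xi')\le\eta$. Since $|e^{u+it}-1|\le|e^u-1|+|t|$ for real $u,t$,
$$|\rho(z,\xi'+isN')|\le B\big(\eta+s\|\langle w,N'\rangle\|_{\hat p}\big).$$
The last norm has mean at most one and is $\mu$-Lipschitz in $N'$, by Eq. 5. Hence (G1) gives
$$\|\rho(z,\xi'+isN')\|_{L^k}\le B(\eta+s+\sqrt2\mu)\le e^{-20}.\tag{10}$$

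Write $\tilde p_y=\hat p_ye^{\langle w_y,\xi'\rangle}$, so that $\sum_y\tilde p_y\le2$. Separating the $j=0$ term shows that $F_y=q_ye^{\langle w_y,\xi'\rangle}H_y$, where $|H_y-1|\le s^2/2+2e^{-20}\le1/2$. Therefore
$$\|F_y\|_{\mathcal U}\le2B\tilde p_y,\qquad F_y\ge\frac{\tilde p_y}{2B}\quad\text{on }\mathbb B_r.\tag{11}$$

On the event $\mathcal G=\{\psi(\xi')\le\eta,\ \|x'\|\le r\}$, define $K_y=T_sF_y(x')$. Lemma B.2(a) and Eq. 11 show that every $K_y$ is positive for small $s$.

Eqs. 8 and 10 give $\|\sum_yF_y-1\|_{\mathcal U}\le e^{-20k}$. By linearity and Lemma B.2(a),
$$\Big|\sum_yK_y-1\Big|\le2e^{-20/s^2}.\tag{12}$$

On $\mathcal G$, the simulator outputs $y$ with probability $K_y/\sum_jK_j$. Otherwise it outputs token $1$. This rule is measurable and does not use $h$. It needs no choice of basis in $\mathcal H$, because $T_s$ commutes with orthogonal maps.

**Step 6: Add the errors.** Given $G_0$, five replacements turn the simulator's output law into $p(h)$. We bound each cost in $\ell_1$.

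1. Discarding $\mathcal G^c$ costs at most $2e^{-60/s^2}$. This follows from Eq. 7, the bound on $D$, and $r-\|x\|\ge210$.

2. Dropping the normalization costs at most $2e^{-20/s^2}$, by Eq. 12. We are left with $\mathbb E[\mathbf1_{\mathcal G}K_y]$.

3. Replacing this by $\mathbb E[\mathbf1\{\psi(\xi')\le\eta\}F_y(x)]$ costs at most $4Be^{-\beta/s^2}$. To see this, condition on $\xi'$, apply Lemma B.2(b) to the independent observation $x'$, and sum Eq. 11 over $y$.

4. Removing the remaining indicator costs at most $e^{-24/s^2}$. Indeed, put $\Lambda=\sum_yq_y(x)e^{\langle w_y,\xi'\rangle}$. Since $x$ is real, $|\rho(x,\xi'+isN')|\le1+\Lambda$, and so $\sum_y|F_y(x)|\le(1+\Lambda)^k$. Minkowski's inequality gives
$$\|1+\Lambda\|_{L^{2k}}\le1+(1+\rho(x,\xi))e^{ks^2}\le16.$$
By Cauchy–Schwarz and Eq. 7, the cost is at most $16^ke^{-30/s^2}\le e^{-24/s^2}$.

5. By Eq. 9, what remains is $f_y(x,\xi)$. Replacing it by $p_y(h)$ costs at most $e^{-20/s^2}$, by Eq. 8.

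Including the pilot's failure probability, the total error is at most
$$(4B+7)\exp\left(-\frac{\beta}{(1+c^{-2})\sigma^2}\right).$$
The prefactor and the smallness threshold depend only on $\beta$ and $c$. They are therefore uniform in $V,d,W,b,h$. Choose $\beta$ and $c$ with $\beta/(1+c^{-2})>2\pi^2-\varepsilon$, and take $\sigma=\nu$ small enough to absorb the prefactor. ∎
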